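# Tight Limits on Reactive Power Control in Weakly Coupled Interference Networks with Limited Renewable Energy Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study delay minimization in interference networks whose transmitters harvest energy and use *reactive* policies, which depend only on the current local channel, data queue and energy queue. Huang and Lau analyzed a learning algorithm for the resulting game under the hypothesis that a local equilibrium exists. We determine how close to equilibrium reactive policies can come in the worst case.

Let $\eta$ bound each normalized cross gain, and let $\Gamma\ge\eta$ bound their sum at each receiver. We assume exponential packet lengths, bounded parameters, buffers that the arrivals can fill in one frame with probability bounded below, and $\Gamma$ below a constant. An $O(\Gamma\eta)$-equilibrium then exists, for any number of links. This order is tight: we construct networks in which every reactive profile admits a reactive deviation that gains $\Omega(\Gamma\eta)$. For every small $\eta$, three identical links can even lack a local equilibrium.

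Only a weaker accuracy is efficiently attainable. Ignoring interference gives error $O(\Gamma)$. For some constant $c>0$, reaching error $c\Gamma$ is PPAD-hard for the game and NP-hard for the cooperative problem, already with unit batteries.

## I. Introduction

Delay-aware power control with renewable energy has to balance channel quality, backlog and stored energy. In an interference network, each transmitter must do so from local observations. In [1], Huang and Lau formulated this task both as a decentralized partially observable Markov decision process (DEC-POMDP) and as a non-cooperative partially observable stochastic game (POSG), and proposed policy gradient algorithms over reactive policies. Their cooperative guarantee is local. Their non-cooperative guarantee [1, Theorem 2] states that, if a local equilibrium exists, the policy parameters approach an $O(\eta^2)$ neighborhood of one. Here $\eta$ is the largest ratio of a cross gain to a direct gain. This leaves open whether weak interference ensures an equilibrium, and how much better another algorithm could do.

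Several lines of work bear on these questions. In [2], stationary equilibria are shown to exist when the players control independent chains and interact only through their costs. Recent learning results [3], [4] also assume decoupled dynamics. Interference breaks this assumption, because it changes the service of the other queues. In [5], weak coupling is used to learn empirical evidence equilibria, where agents optimize against simplified models of their environment.

Another approach replaces the opponents by their average effect [6]. For $N$-player mean-field games, [7] proves an $O(N^{-1/2})$ error under Lipschitz and non-expansiveness conditions. It also gives lower bounds for the mean-field policy, and PPAD-hardness with specially designed dynamics and rewards. For smooth uncontrolled systems, the mean-field error in expectations is $O(1/N)$ [8]. Finally, restricted policies and imperfect recall are known to destroy equilibria in some games [9], [10]. To our knowledge, no earlier result gives the order of this failure in terms of the coupling strength. Three difficulties arise.

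- **Excluding Every Profile:** Showing that the mean-field profile is inaccurate is not enough, because a corrected profile could be an exact equilibrium.
- **Physical Payoffs:** Rewards cannot be chosen freely. Each link minimizes its own queue length and affects the others only through a nonnegative term in their signal-to-interference-plus-noise ratio (SINR).
- **Uniformity in the Network Size:** Many weak interferers must be controlled at second order, even when a deviating link uses its whole history to predict them.

In this paper, we prove the following worst-case bounds on the additive error. They hold in the model of Section II, when the total normalized cross gain at each receiver is at most a small $\Gamma$.

| Question | Achievable error | Limit |
|---|---|---|
| Existence of a reactive equilibrium | $C\Gamma\eta$ | $c\Gamma\eta$ can be impossible |
| Computing a reactive equilibrium | $C\Gamma$ | $c\Gamma$ is PPAD-hard |
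| Computing the cooperative optimum (cost per link) | $C\Gamma$ | $c\Gamma$ is NP-hard |

All three limits come from one decision: whether a link with a full battery should transmit on a poor channel, or wait and risk losing harvested energy. The proofs use Dobrushin's contraction method [11] and Markov chain perturbation theory [12]. The PPAD reduction adapts the use of threshold games in [13], [14].

## II. System Model

We use the $K$-link model of [1], with queues counted in packets and with the exponential packet lengths of its simulations. Frames have unit length.

### A. Physical Layer Model

Let $L_{kn}$ and $H_{kn}$ be the path gain and the fading gain from transmitter $n$ to receiver $k$. Put $g_{kn}=L_{kn}/L_{kk}$ for $n\ne k$ and $g_{kk}=0$. Let $\sigma_k$ be the noise power divided by $L_{kk}$. For radiated powers $P_1,\dots,P_K$,

$$\mathrm{SINR}_k=\frac{H_{kk}P_k}{\sigma_k+I_k},\qquad I_k=\sum_n g_{kn}H_{kn}P_n .$$

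The fading gains take finitely many values.

**Definition 1 (Coupling).** For $0<\eta\le\Gamma$, a network is *$(\eta,\Gamma)$-coupled* if $g_{kn}\le\eta$ and $\sum_n g_{kn}\le\Gamma$ for all $k,n$.

### B. Data and Energy Queue Dynamics

Link $k$ has a data queue $Q_k\in\{0,\dots,N_k^Q\}$ and an energy queue $E_k\in\{0,\dots,N_k^E\}$. Its action is a pair of AC and renewable powers $(P_{k,ac},P_{k,e})$. The pair is chosen from a finite set containing $(0,0)$, with $P_{k,e}\le E_k$ an integer. The radiated power is $P_k=(P_{k,ac}+P_{k,e}-P_{cct})^+$, where $P_{cct}$ is the circuit power. The queues evolve as

$$Q_k(t+1)=\min\{(Q_k(t)-D_k(t))^++A_k(t),\,N_k^Q\},$$

$$E_k(t+1)=\min\{E_k(t)-P_{k,e}(t)+X_k(t),\,N_k^E\}.$$

The integer arrivals $A_k,X_k$ and the fading gains are mutually independent and i.i.d. over frames. Since packet lengths are exponential, the $D_k$ are conditionally independent Poisson variables with means $\kappa\ln(1+\mathrm{SINR}_k)$, for a constant $\kappa$. Link $k$ pays a nondecreasing cost $f_k(Q_k)$ in each frame.

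Fix a constant $M\ge4$.

**Assumption 1 (Bounded Parameters).** The constant $\kappa$, the fading gains, the powers and the costs lie in $[0,M]$, and $\sigma_k\ge1/M$. Each link either is *off-grid*, meaning $P_{k,ac}\equiv0$, or has an average AC budget $P_k^0\ge1/M$.

**Assumption 2 (Limited Storage).** For every $k$, $\Pr\{A_k\ge N_k^Q,\ X_k\ge N_k^E\}\ge1/M$.

For example, Poisson arrivals with fixed positive rates and fixed buffer sizes satisfy Assumption 2 for some $M$. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $M$. We always take $\Gamma\le\Gamma_0$, where $\Gamma_0>0$ is sufficiently small in terms of $M$.

## III. Decentralized Power Control

### A. Policies and Power Constraints

The local state of link $k$ is $\chi_k=((H_{kn})_n,Q_k,E_k)$. Write $Y_k$ for the pair consisting of $\chi_k$ and the action.

**Definition 2 (Policies).** A *reactive* policy $\pi_k$ assigns a distribution over admissible actions to each $\chi_k$. A *history-dependent* policy may also use $Y_k(0),\dots,Y_k(t-1)$.

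The delay cost of link $k$ is

$$J_k=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E f_k(Q_k(s)).$$

Average AC power is defined in the same way. A profile is *feasible* if every link meets its AC budget.

### B. Problem Formulation

**Problem 1 (DEC-POMDP).** Minimize $K^{-1}\sum_kJ_k$ over feasible reactive profiles.

**Problem 2 (Non-Cooperative POSG).** Find an *$\varepsilon$-equilibrium*. This is a feasible reactive profile in which no link can lower its cost by more than $\varepsilon$ with another reactive policy that meets its own budget.

We call an $\varepsilon$-equilibrium *strong* if the same holds for history-dependent deviations. In an off-grid network, a *local equilibrium* is a reactive profile in which each $\pi_k$ is a local minimizer of $J_k$.

**Remark 1 (Comparison with the Definition in [1]).** The local equilibria of [1] require a positive definite Hessian in the softmax parameters. Adding a constant to all tabular parameters leaves the policy unchanged, so that Hessian is singular. We therefore use the definition above, which does not depend on a parameterization.

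## IV. Existence of Approximate Equilibria

For $p\in[0,M]^K$, the *nominal link* $k$ is link $k$ alone, with $I_k$ replaced by $\sum_n g_{kn}H_{kn}p_n$. Let $m_k(\pi_k;p)$ be the stationary law of $Y_k$ in the nominal link. It is unique and continuous in $(\pi_k,p)$ by Assumption 2. For fixed $p$, these *occupancy measures* form a polytope, so the nominal control problem is a linear program [15].

The *cavity network* of link $k$ is obtained by setting $g_{nk}=0$ for all $n$. Distances between laws are in total variation.

**Lemma 1 (Accuracy of the Nominal Link).** Let Assumptions 1 and 2 hold in an $(\eta,\Gamma)$-coupled network. Fix $k$ and reactive policies for the other links. Let $\tilde p$ be their stationary mean radiated powers in the cavity network of $k$.

(a) If link $k$ uses a reactive policy $\pi_k$, the network converges to a unique stationary law. Under it, the law of $Y_k$ is within $C\Gamma\eta$ of $m_k(\pi_k;\tilde p)$, and each link $n\ne k$ has mean power $\tilde p_n+O(\eta)$.

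(b) If link $k$ uses a history-dependent policy, every limit point of the time-averaged laws of $Y_k$ is within $C\Gamma\eta$ of $m_k(\pi';\tilde p)$ for some reactive $\pi'$.

(c) For all $p,p'$, we have $\|m_k(\pi_k;p)-m_k(\pi_k;p')\|\le C\sum_n g_{kn}|p_n-p_n'|$.

*Proof:* See Appendix A.

**Theorem 1 (Existence).** Under Assumptions 1 and 2, every $(\eta,\Gamma)$-coupled network with $\Gamma\le\Gamma_0$ has a strong $C\Gamma\eta$-equilibrium.

**Corollary 1 (Solutions by Linear Programming).** Under the same hypotheses, solving one linear program per link gives:

(a) a strong $C\Gamma$-equilibrium that is also within $C\Gamma$ of the optimum of Problem 1;

(b) a strong $C\Gamma\eta$-equilibrium, provided that all $N_k^E=0$, that $P_{cct}=0$, and that the cross channels do not fade.

*Proof:* Both statements are proved in Appendix B.

## V. A Matching Lower Bound

### A. Unit Links

A *unit link* is off-grid and has:

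- buffers $N^Q=N^E=1$, with Bernoulli$(1/2)$ data and energy arrivals;
- power levels $\{0,1\}$, with $P_{cct}=0$ and $\kappa=1$;
- cost $f(Q)=Q$, and cross fading gains equal to $1$.

It is a *fading link* if its direct gain $H$ is $3$ or $1/3$ with equal probability, and a *steady link* if $H\equiv1$. All networks below satisfy our assumptions with $M=4$, so their constants are absolute. The normalization $\mathbb EH=1$ of [1] can be restored by rescaling $L_{kk}$, which changes the coupling by a constant factor.

Call noise plus interference the *level*. A packet sent at level $\nu$ is delivered with probability $H/(H+\nu)$. For a fading link at level $1$, the two probabilities are $3/4$ and $1/4$. Both have derivative $-3/16$ in $\nu$.

For a unit link in steady state, we use the following notation.

- $T$ is the throughput and $p$ is the mean power.
- $u$ is the probability of transmitting with $Q=1$, and $u_0=p-u$.
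- $i$ is the probability of idling with $(Q,E)=(1,1)$ and $H$ at its largest value.
- $\omega=(3i+u_0)/7$ measures waste, and $x=7u-2$ measures activity.

Appendix C shows that $J=1-T$, so each link maximizes its throughput.

For $x\in[0,1]$, put $a=(2+x)/(4-x)\in[1/2,1]$. Let $\pi[x]$ be the policy of a fading link that transmits only when $(Q,E)=(1,1)$: always if $H=3$, and with probability $2a-1$ if $H=1/3$. We call $\pi[0]$ *patient* and $\pi[1]$ *greedy*.

**Lemma 2 (First-Order Incentives).** At constant level $1$, the policy $\pi[x]$ has activity $x$ and throughput $3/14$. In an $(\eta,\Gamma)$-coupled network of unit links with reactive policies, consider a fading link whose mean level $\nu$ satisfies $|\nu-1|\le\Gamma$. Put $\epsilon_\nu=\Gamma(\eta+|\nu-1|)$. Then

$$T=\frac3{14}-\omega-\frac9{392}(\nu-1)(2+x)+O(\epsilon_\nu),\tag{1}$$

$$p=\frac{2+x}7+O(\omega),\qquad \operatorname{dist}(x,[0,1])=O(\omega+\Gamma).\tag{2}$$

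For $x'\in\{0,1\}$, the policy $\pi[x']$ has $\omega=0$ and activity $x'+O(\Gamma)$. In an $\varepsilon$-equilibrium,

$$\omega+\frac9{392}(\nu-1)(x-x')\le\varepsilon+O(\epsilon_\nu),\qquad x'\in\{0,1\}.\tag{3}$$

*Proof:* See Appendix C.

To first order, a link therefore prefers to be patient above level $1$ and greedy below it.

### B. Effect of Correlated Interference

Let a fading link with a reactive policy $\pi$ face the level $\nu+Z_t$. Here $Z$ is a stationary zero-mean process that the link does not influence, with covariances $\gamma_j=\mathbb EZ_0Z_j$. We define:

- $B_t$ and $r_t$, the transition matrix of $(Q,E)$ and the column vector of expected deliveries, given $Z_t$;
- $\bar B,\bar r$, their expectations, and $B',r'$, their derivatives in the level at $\nu$;
- $\bar\mu$, the stationary law of $\bar B$, and $\bar T(\pi)=\bar\mu\bar r$;
- $V$, the solution of $V=\bar r-\bar T\mathbf 1+\bar BV$ with $\bar\mu V=0$.

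**Lemma 3 (Second-Order Expansion).** If $|\nu-1|\le\Gamma$, $|Z_t|\le\Gamma$ and $\mathbb EZ_t^2=O(\Gamma\eta)$, then

$$T(\pi)=\bar T(\pi)+\sum_{j\ge1}\gamma_jh_j+O(\Gamma^2\eta),\qquad h_j=\bar\mu B'\bar B^{\,j-1}(r'+B'V),\tag{4}$$

and $|h_j|\le C(3/4)^j$.

Write $h_j(x)$ for this coefficient when $\pi=\pi[x]$, $\nu=1$ and $Z\equiv0$. Write $c_j(x)$ for the lag-$j$ covariance of the transmit indicator of that same link. Define

$$\Psi(x,x')=\sum_{j\ge1}c_j(x')h_j(x).$$

**Lemma 4 (Mixing Is Penalized).** There is $x^*\in(0,1)$ such that $\partial_x^2\Psi(x,x')>0$ for all $x\in[0,1]$ and $x'\in\{x^*,1\}$.

*Proof:* Both lemmas are proved in Appendix D.

### C. The Ring Network

For an integer $d\ge1$, the network $\mathcal N(d,\eta)$ has three fading links, indexed modulo $3$, and $d-1$ steady links. The steady links have noise $1$ and receive no interference. Fading link $k$ receives interference with gain $\eta$ from link $k-1$ and from each steady link. Its noise is

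$$\sigma_k=1-\frac\eta7\big(3(d-1)+2+x^*\big).$$

This network is $(\eta,d\eta)$-coupled.

**Theorem 2 (Nonexistence).** There are absolute constants $c,\Gamma_0>0$ such that, whenever $0<d\eta\le\Gamma_0$:

(a) $\mathcal N(d,\eta)$ has no $c\,d\eta^2$-equilibrium;

(b) $\mathcal N(1,\eta)$, which consists of three identical links, has no local equilibrium.

*Proof:* See Appendix E.

**Remark 2 (Tightness).** Taking $d=\lfloor\Gamma/\eta\rfloor$ shows that Theorem 1 is tight for all $0<\eta\le\Gamma\le\Gamma_0$. In terms of the parameter of [1], the worst-case error for $K\ge3$ links with $K\eta\le\Gamma_0$ is $\Theta(K\eta^2)$. The lower bound applies to every iterate of every algorithm that searches over reactive policies. Theorem 2 does not contradict the conditional result of [1]. It shows that weak coupling does not supply its existence hypothesis.

**Remark 3 (Interpretation of Theorem 2).** Each link wants to do the opposite of its predecessor, so the odd ring forces all three links to randomize. An interferer that has just transmitted has emptied its battery, so interference is negatively correlated from one frame to the next. A link that fails and retries promptly profits from this. The profit is strictly convex in its activity, so either the patient or the greedy choice beats the randomization.

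## VI. Computational Limits

We use two known hardness results.

**Pure-Circuit** [14, Theorem 2.1]. An instance is a set of nodes, each the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates, which are of two types.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete.

**Max-Cut** [16]. For some $\delta_0>0$, it is NP-hard to find a cut within a factor $1-\delta_0$ of the maximum in graphs of maximum degree $3$.

**Theorem 3 (Hardness).** There are absolute constants $c,\Gamma_0>0$ with the following property. Fix any rationals $0<\eta\le\Gamma\le\Gamma_0$. For $(\eta,\Gamma)$-coupled networks of fading unit links:

(a) a $c\Gamma$-equilibrium exists, but finding one is PPAD-hard;

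(b) finding a profile within $c\Gamma$ of the optimum of Problem 1 is NP-hard.

*Proof:* See Appendix F.

**Remark 4 (Role of Limited Storage).** Unless PPAD-complete or NP-complete problems, respectively, are solvable in polynomial time, no efficient algorithm improves on Corollary 1(a) by more than a constant factor. This includes centralized algorithms that know all statistics. For the game, Corollary 1(b) shows the role of the battery. In that setting, each link's mean power can be fixed in advance from its budget. With a unit battery, the energy lost to overflow depends on the policy, and mean power becomes a strategic variable.

## VII. Conclusion

Under Assumptions 1 and 2 and weak total coupling, the worst-case equilibrium error of reactive policies is $\Theta(\Gamma\eta)$. Under standard complexity assumptions, the best efficiently attainable error is $\Theta(\Gamma)$, for both formulations of [1]. These are worst-case orders. The examples tune the noise to the coupling, the lower-bound constants are not optimized, and the upper-bound constant depends on the buffer sizes through Assumption 2. The sharp dependence on large buffers remains open.

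## Appendix A: Proof of Lemma 1

For $|\psi|\le1$, the expectation of $\psi$ under a Poisson law has first and second derivatives in the mean bounded by $2$ and $4$. By Assumption 1, it follows that

$$I_k\mapsto\mathbb E\psi(D_k)\ \text{ has first and second derivatives bounded by } C.\tag{5}$$

By Assumption 2, each nominal transition matrix contracts total variation by the factor $1-1/M$. Together with (5), this proves (c).

**Step 1: Coupling.** Given the past, the variables $Y_n(t+1)$ are independent over $n$. For a reactive link $n$, changing $Y_n(t)$ changes the law of $Y_n(t+1)$ by at most $1-1/M$. Changing $Y_l(t)$ with $l\ne n$ changes it by at most $Lg_{nl}$, where $L$ depends only on $M$. Choose $\Gamma_0$ so that

$$\theta=1-1/M+L\Gamma_0<1.$$

Couple two copies of a reactive network by a maximal coupling at each link, independently over links. The largest disagreement probability shrinks by the factor $\theta$ in each frame. This gives convergence to a unique stationary law.

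In the cavity network, the links $n\ne k$ form an autonomous chain $\tilde Y$. Start it in stationarity, independently of the true network, and couple the two in the same way. Given the joint history $\mathcal G_t$, draw $Y_k(t+1)$ independently of the other coordinates. Then $\xi_n(t)=\Pr\{Y_n(t)\ne\tilde Y_n(t)\}$ satisfies

$$\xi_n(t+1)\le(1-1/M)\xi_n(t)+L\sum_{l\ne k}g_{nl}\xi_l(t)+Lg_{nk}.\tag{6}$$

Hence $\xi_n(t)\le\theta^t+C\eta$, which proves the claim about mean powers in (a). With $\tilde I(t)=\sum_ng_{kn}H_{kn}(t)\tilde P_n(t)$, it also gives

$$\mathbb E|I_k(t)-\tilde I(t)|\le C\Gamma(\eta+\theta^t).\tag{7}$$

**Step 2: Fluctuations.** Let $\mathcal B$ be the transition operator of $\tilde Y$. For a function $F$ of its state, let $\delta_l(F)$ be the largest change of $F$ caused by changing coordinate $l$. Put

$$\|F\|_*=\max\Big\{\Gamma^{-1}\sum_l\delta_l(F),\ \eta^{-1}\max_l\delta_l(F)\Big\}.$$

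The coupling gives

$$\delta_l(\mathcal BF)\le(1-1/M)\delta_l(F)+L\sum_n\delta_n(F)g_{nl}.$$

Summing over $l$ and maximizing over $l$ show that $\|\mathcal BF\|_*\le\theta\|F\|_*$. By the Efron–Stein inequality, in stationarity,

$$\operatorname{Var}F-\operatorname{Var}\mathcal BF=\mathbb E\operatorname{Var}\big(F(\tilde Y(1))\mid\tilde Y(0)\big)\le\sum_l\delta_l(F)^2\le\Gamma\eta\|F\|_*^2.$$

Applying this to $F,\mathcal BF,\dots$ and summing yields $\operatorname{Var}F\le C\Gamma\eta\|F\|_*^2$.

For a fixed fading vector $h$, the function $F_h=\sum_ng_{kn}h_n(\tilde P_n-\tilde p_n)$ has mean zero and $\|F_h\|_*\le C$. Therefore

$$\|\mathcal B^jF_h\|_{L^2}\le C\theta^j\sqrt{\Gamma\eta}.\tag{8}$$

Put $\bar I(t)=\sum_ng_{kn}H_{kn}(t)\tilde p_n$ and $\Delta(t)=I_k(t)-\bar I(t)$. The current fading of link $k$ is independent of $\tilde Y(t)$, and $I_k-\tilde I$ is bounded. So (7) and (8) give

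$$\mathbb E\Delta(t)^2\le C\Gamma(\eta+\theta^t).\tag{9}$$

**Step 3: Prediction from local history.** Let $\mathcal F_s$ be generated by $Y_k(0),\dots,Y_k(s)$. Fix $t$ and $h$, and for $s\le t$ define

$$U_s=\mathbb E[F_h(\tilde Y(t))\mid\mathcal G_s]=\mathcal B^{t-s}F_h(\tilde Y(s)),\qquad W_s=\mathbb E[U_s\mid\mathcal F_s].$$

Then $W_0=0$. Let $\psi$ be the sign of $W_{s+1}-W_s$, which is $\mathcal F_{s+1}$-measurable. By (5), $\mathbb E[\psi\mid\mathcal G_s]=\varphi(I_k(s))$ for an $\mathcal F_s$-measurable, $C$-Lipschitz function $\varphi$. Since $Y_k(s+1)$ and $\tilde Y(s+1)$ are independent given $\mathcal G_s$,

$$\mathbb E|W_{s+1}-W_s|=\mathbb E[\psi(U_{s+1}-W_s)]=\mathbb E[\varphi(I_k(s))(U_s-W_s)].$$

We may subtract $\varphi(\bar I(s))$ from the first factor, because it is $\mathcal F_s$-measurable and $\mathbb E[U_s-W_s\mid\mathcal F_s]=0$. By Cauchy–Schwarz, (8) and (9),

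$$\mathbb E|W_{s+1}-W_s|\le C\theta^{t-s}\sqrt{\Gamma(\eta+\theta^s)}\sqrt{\Gamma\eta}.$$

Summing over $s<t$ gives $\limsup_t\mathbb E|W_t|\le C\Gamma\eta$, uniformly in $h$.

The fading and the action randomization of link $k$ in frame $t$ are fresh. Thus $W_t$ depends only on $\mathcal F_{t-1}$ and $(Q_k(t),E_k(t))$, and is independent of that fading. Averaging over $h$ and using (7), we obtain

$$\limsup_t\mathbb E\big|\mathbb E[\Delta(t)\mid\mathcal F_t]\big|\le C\Gamma\eta.\tag{10}$$

**Step 4: Balance.** Take a function of $(Q_k(t+1),E_k(t+1))$ bounded by $1$. Expand its conditional expectation given $\mathcal G_t$ around $I_k(t)=\bar I(t)$. The linear term is $\Delta(t)$ times a bounded $\mathcal F_t$-measurable factor, so (10) bounds its expectation. Equations (5) and (9) bound the remainder.

Let $m$ be a limit point of the time-averaged laws of $Y_k$. Let $\mu$ be its $(Q,E)$-marginal, and let $\pi'$ be its conditional action law given $\chi_k$. Under $m$, the fading has its prescribed law and is independent of $(Q,E)$. The expansion therefore gives $\|\mu-\mu B\|\le C\Gamma\eta$, where $B$ is the nominal transition matrix of $\pi'$ at $\tilde p$. Contraction of $B$ proves (b). In the reactive case we can take $\pi'=\pi_k$, which completes (a). ∎

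## Appendix B: Proof of Theorem 1 and Corollary 1

**A fixed point.** Fix $0<\delta<1/M$. Let $R_k(p)$ be the set of mean radiated powers of the optimal policies for nominal link $k$ with budget $P_k^0-\delta$. Off-grid links have no constraint. By linearity, $R_k(p)$ is a nonempty closed interval.

The graph of $R_k$ is closed. Indeed, a limit of optimal policies is feasible, by continuity. Any feasible competitor becomes strictly feasible after its occupancy measure is mixed slightly with that of the silent policy. It is then feasible for nearby $p$, so the limit policy is optimal. Kakutani's theorem gives $p^*$ with $p_k^*\in R_k(p^*)$ for all $k$. Let $\pi^*$ be a corresponding profile.

**Comparison with the network.** Let $e$ be the largest difference between a true mean power under $\pi^*$ and the corresponding entry of $p^*$. By Lemma 1(a) and (c),

$$e\le C\Gamma\eta+C\Gamma(\eta+e).$$

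Hence $e\le C\Gamma\eta$, and every cavity vector is within $C\eta$ of $p^*$ in each coordinate. So Lemma 1(a) and (b) hold with $p^*$ in place of $\tilde p$. The resulting errors in cost and AC power are at most $C_1\Gamma\eta$, where $C_1$ does not depend on $\delta$. Choose $\delta=C_1\Gamma\eta$. Then $\pi^*$ is feasible.

Suppose a history-dependent deviation of link $k$ meets its budget and has cost $J'$. Some nominal policy then has cost at most $J'+\delta$ and AC power at most $P_k^0+\delta$. If the link is on-grid, mix this occupancy measure with that of the silent policy, giving the latter weight $2\delta/(P_k^0+\delta)\le2M\delta$. The mixture meets the reduced budget and costs at most $2M^2\delta$ more. Therefore

$$J_k(\pi^*)\le J'+(2+2M^2)\delta,$$

which proves Theorem 1.

**Corollary 1(a).** By Lemma 1, the comparisons above hold for every profile with $p=0$ and error $C\Gamma$. Solve the nominal problems at $p=0$ with $\delta=C\Gamma$. Cross fading is irrelevant in these problems. The same argument shows that the resulting profile is feasible. It also shows that no deviation, and no other feasible reactive profile, lowers any link's cost by more than $C\Gamma$.

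**Corollary 1(b).** Here radiated power equals AC power. By a monotone coupling, always using the largest power $P_k^{\max}$ minimizes the nominal cost over all policies. Mixing an optimal occupancy measure with that of this policy does not increase the cost. Hence

$$\min\{P_k^0-\delta,\ P_k^{\max}\}\in R_k(p)\quad\text{for every }p.$$

For an off-grid link the corresponding value is $0$. A fixed point $p^*$ is thus known in advance. Each link solves its linear program with its mean power set to $p_k^*$. ∎

## Appendix C: Proof of Lemma 2

For any unit link in steady state, the balance equations are

$$\Pr\{Q=0\}=\tfrac12(\Pr\{Q=0\}+T),\qquad \Pr\{E=0\}=\tfrac12(\Pr\{E=0\}+p),$$

$$\Pr\{Q=E=0\}=\tfrac14(\Pr\{Q=E=0\}+T+u_0).$$

These three probabilities therefore equal $T$, $p$ and $(T+u_0)/3$. Thus $J=1-T$, and

$$R:=\Pr\{Q=E=1\}=1-u-\tfrac23(T+u_0).\tag{11}$$

For a fading link, split $u=u_g+u_b$ according to whether $H=3$ or $H=1/3$. Put $T_0=(3u_g+u_b)/4$. Since $R=2(u_g+i)$, equation (11) becomes

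$$T=\tfrac3{14}-\omega+\tfrac67(T-T_0).\tag{12}$$

At constant level $1$ we have $T=T_0$, so $\pi[x]$ has throughput $3/14$. Also $u=aR$ and $R=6/7-u$, which give $u=(2+x)/7$.

In the network, the cavity level $\tilde\nu=\sigma_k+\sum_ng_{kn}\tilde p_n$ equals $\nu+O(\Gamma\eta)$ by Lemma 1(a). In the nominal link,

$$T-T_0=-\tfrac3{16}(\tilde\nu-1)u+O((\tilde\nu-1)^2).$$

The quantities $T=\Pr\{Q=0\}$, $T_0$ and $u$ are linear in the law of $Y_k$. Lemma 1(a) therefore transfers this relation to the network with error $O(\Gamma\eta)$. Substituting it in (12) gives (1).

Next, $p-u=u_0\le7\omega$, and (12) gives $3u_g+u_b=6/7+O(\omega+\Gamma)$. Since $0\le u_b\le u_g+i$,

$$\tfrac13(3u_g+u_b)\le u\le\tfrac12(3u_g+u_b+i).$$

This proves (2). The patient and greedy policies have $\omega=0$ and attain the lower and upper bounds, respectively.

Finally, $\tilde\nu$ does not depend on the link's own policy. So (1) holds with the same $\nu$ after a deviation. Deviating to $\pi[x']$ gives (3). ∎

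## Appendix D: Proof of Lemmas 3 and 4

**Proof of Lemma 3.** Put $v=\Gamma\eta\le\Gamma^2$. In the stationary system, let $\mu_t$ be the law of $(Q,E)$ at time $t$ given the process $Z$. Then $\mu_{t+1}=\mu_tB_t$. The matrix $\bar B$ contracts zero-sum row vectors by the factor $3/4$. This gives the bound on $h_j$, and also

$$\mu_t-\bar\mu=\sum_{j\ge1}\mu_{t-j}(B_{t-j}-\bar B)\bar B^{\,j-1}.$$

Since $B_t-\bar B=Z_tB'+O(Z_t^2+v)$, the left side has $L^2$ norm $O(\sqrt v)$. Using this bound on the right side, we get

$$\mu_t-\bar\mu=\sum_{j\ge1}Z_{t-j}\,\bar\mu B'\bar B^{\,j-1}+\text{a term of }L^2\text{ norm }O(\Gamma\sqrt v).$$

Put $\zeta_t=r_t-\bar r+(B_t-\bar B)V$. This vector has mean zero. It equals $Z_t(r'+B'V)$ up to a term of $L^2$ norm $O(\Gamma\sqrt v)$. By stationarity,

$$T=\mathbb E[\mu_t(r_t+B_tV-V)]=\bar T+\mathbb E[(\mu_t-\bar\mu)\zeta_t].$$

Multiplying the two expansions gives (4). ∎

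**Proof of Lemma 4.** Consider $\pi[x]$ at level $1$. In state $(1,1)$, it transmits with probability $a$ and delivers with probability $b=(1+a)/4$. Let $\lambda_s$ and $\lambda_f$ be the laws of the next state after a success and after a failure.

*The response coefficients.* The expected number of frames spent outside $(1,1)$ before it is next reached is $5/3$ after a success and $1$ after a failure. Nothing is delivered in those frames. Hence

$$1+(\lambda_s-\lambda_f)V=1-\tfrac23\cdot\tfrac3{14}=\tfrac67.$$

So $r'+B'V$ equals $-\frac3{16}\cdot\frac67a$ at $(1,1)$ and vanishes elsewhere. Also $\bar\mu B'=-\frac3{16}u(\lambda_s-\lambda_f)$. Therefore

$$h_j(x)=\tfrac67\big(\tfrac3{16}\big)^2\,u\,a\,\rho_j,\tag{13}$$

where $\rho_j$ is the mass of the signed measure $(\lambda_s-\lambda_f)\bar B^{\,j-1}$ at $(1,1)$.

Let $q_j,e_j,w_j$ be the masses of this measure on $\{Q=0\}$, $\{E=0\}$ and $\{Q=E=0\}$. Then $\rho_j=w_j-q_j-e_j$ and $(q_1,e_1,w_1)=(\frac12,0,\frac14)$. The recursions are

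$$q_{j+1}=\frac{q_j+b\rho_j}2,\qquad e_{j+1}=\frac{e_j+a\rho_j}2,\qquad w_{j+1}=\frac{w_j+b\rho_j}4.$$

Solving by generating functions gives

$$\sum_{j\ge1}\rho_jz^j=\frac{-z/4}{1-\frac{11-9a}{16}z+\frac{1-a}8z^2}.\tag{14}$$

For $a\in[1/2,1]$ and $|z|\le3/2$, the denominator has modulus at least $1/4$. Differentiating Cauchy's formula in $a$ yields

$$\sup_{x\in[0,1]}\big(|h_j(x)|+|h_j'(x)|+|h_j''(x)|\big)\le C(2/3)^j.\tag{15}$$

*The covariance of a greedy link.* Under $\pi[1]$, from any state, exactly one queue is empty in the next frame with probability $1/2$. The state $(1,1)$ is entered with probability $3/8$, $1/2$ or $1/4$ when zero, one or two queues are empty.

Let $R_j$ be the probability of a transmission $j$ frames after a transmission. Then $R_1=3/8$ and

$$R_{j+1}=\tfrac38R_j+\tfrac14+\tfrac14\big(\tfrac12-R_j\big)=\tfrac38+\tfrac18R_j.$$

Thus $R_j=\frac37(1-8^{-j})$ and $c_j(1)=-\frac9{49}8^{-j}$.

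*Convexity.* At $z=1/8$, the right side of (14) is $-16/(7(67+5a))$. Substitute $u=(2+x)/7$ and $a=(2+x)/(4-x)$ in (13). For a constant $c_0>0$, we obtain

$$\Psi(x,1)=c_0\frac{(2+x)^2}{139-31x},\qquad \partial_x^2\Psi(x,1)=\frac{2c_0\cdot201^2}{(139-31x)^3}>0.$$

Each $c_j$ is continuous and bounded by $1$. By (15), $\partial_x^2\Psi(\cdot,x')$ converges uniformly to $\partial_x^2\Psi(\cdot,1)$ as $x'\to1$. Any $x^*<1$ close enough to $1$ therefore works. ∎

## Appendix E: Proof of Theorem 2

Write $\Gamma=d\eta$. Consider a sequence of ring networks with $\Gamma\to0$, each with an $\varepsilon$-equilibrium for which $\varepsilon=O(\Gamma\eta)$. Pass to a subsequence along which the three ring policies converge and $1/d\to\alpha\in[0,1]$.

**Step 1: The ring links must randomize.** A steady link has $T=u/2$ and $R=u+i$. So (11) gives

$$T=\frac{3-3i-2u_0}{14}.$$

Since $i=u_0=0$ is attainable, the equilibrium has $i,u_0=O(\varepsilon)$ and $p=3/7+O(\varepsilon)$. The states $(1,1)$ and $(0,1)$ have probabilities at least $1/4$ and $T/4$. Hence every steady link's policy is within $O(\varepsilon)$ of the policy that transmits exactly in state $(1,1)$. That policy has the same transmit process as $\pi[1]$ at level $1$, since both succeed with probability $1/2$ per attempt.

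The mean level of ring link $k$ satisfies

$$\nu_k-1=\eta\Big(p_{k-1}-\frac{2+x^*}7\Big)+O(\Gamma\varepsilon)=O(\eta).$$

Also $|\nu_k-1|\le\Gamma$, since all mean powers lie in $[0,1]$. So (3) gives $\omega_k=O(\eta)$, and then (2) gives

$$\nu_k-1=\frac\eta7(x_{k-1}-x^*)+O(\Gamma\eta).$$

Divide (3) by $\eta$. The limiting activities $\hat x_k\in[0,1]$ satisfy

$$(\hat x_{k-1}-x^*)(\hat x_k-x')\le0,\qquad x'\in\{0,1\}.$$

Thus $\hat x_{k-1}>x^*$ forces $\hat x_k=0$, and $\hat x_{k-1}<x^*$ forces $\hat x_k=1$. Signs cannot alternate around an odd ring, so every $\hat x_k$ equals $x^*$. The limiting policies also have zero waste at level $1$. Hence each ring policy converges to $\pi[x^*]$.

**Step 2: The interference is almost exogenous.** Fix a ring link $k$ with any reactive policy. Couple the network with the cavity network of $k$, now including link $k$ in the coupling. Then (6) also holds for $n=k$. The limiting disagreement probabilities are:

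- zero for the steady links;
- $O(\eta)$ for link $k+1$;
- $O(\eta^2)$ for link $k+2$;
- $O(\eta^3)$ for link $k$.

In the cavity network, link $k$ does not influence its interference, and (8) bounds the variance. Since $\eta^3\le\Gamma^2\eta$, expansion (4) holds for the true throughput $T_k$. Here $Z$ is the centered cavity interference, which does not depend on the policy of link $k$.

To find the covariances, couple link $k-1$ with a copy that uses the same policy at constant level $1$. This copy is independent of the steady links, and the two disagree with probability $O(\Gamma)$. Using the copy changes $Z_t$ by $O(\eta\sqrt\Gamma)=o(\sqrt{\Gamma\eta})$ in $L^2$. The resulting process is a sum of $d$ independent terms. By Step 1, for each $j$,

$$\frac{\gamma_j}{\Gamma\eta}\longrightarrow(1-\alpha)c_j(1)+\alpha c_j(x^*).$$

These ratios are uniformly bounded.

**Step 3: A profitable deviation.** Let $\pi^0$ and $\pi^1$ agree with $\pi_k$, except that they transmit with probability $0$ and $1$ in the local state $(H,Q,E)=(1/3,1,1)$.

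The quantity $\bar T$ is the throughput of a single-link Markov decision process with constant success probabilities. Mix the occupancy measures of $\pi^0$ and $\pi^1$ in that process with weights $1-w$ and $w$. This defines a policy $\pi^w$ for which $\bar T(\pi^w)$ is affine in $w$.

Only the transmit probability at $(1/3,1,1)$ varies with $w$, and it runs continuously from $0$ to $1$. Hence $\pi_k=\pi^{w_k}$ for some $w_k$. Activity is also affine in $w$. So, by Step 1, $\pi^w\to\pi[w]$ uniformly in $w$, and $w_k\to x^*$.

By (4), Step 2 and dominated convergence, uniformly in $w$,

$$\frac{T_k(\pi^w)-\bar T(\pi^w)}{\Gamma\eta}\longrightarrow\Phi(w):=(1-\alpha)\Psi(w,1)+\alpha\Psi(w,x^*).\tag{16}$$

By Lemma 4, $\Phi$ is strictly convex. The affine term $\bar T$ cancels in the following difference, so

$$\frac{(1-w_k)T_k(\pi^0)+w_kT_k(\pi^1)-T_k(\pi_k)}{\Gamma\eta}\longrightarrow(1-x^*)\Phi(0)+x^*\Phi(1)-\Phi(x^*)>0.$$

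The left side is at most $\varepsilon/(\Gamma\eta)$. If (a) failed for all $c$ and $\Gamma_0$, we could choose the sequence so that this ratio tends to zero. This contradiction proves (a).

**Step 4: Local equilibria.** Let $d=1$, and suppose that local equilibria exist along a sequence $\eta\to0$. We may assume that they converge.

The true, cavity, nominal and averaged chains are finite and have unique stationary laws for all policies and all $\eta\in[0,\Gamma_0]$. Their stationary quantities are therefore smooth on this compact parameter set. We use the fact that a smooth function that is uniformly $O(\eta^2)$ equals $\eta^2$ times a smooth function.

By this fact and Lemma 1, the gradients in $\pi_k$ of the true and nominal throughputs differ by $O(\eta^2)$. In particular, the limiting policy is first-order stationary at constant level $1$. It must transmit with positive probability in state $(1,1)$. Otherwise its throughput would be zero and would have a positive directional derivative. So all local states with $E=1$ eventually have nominal probability bounded away from zero.

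Consider the segment from the nominal occupancy measure of $\pi_k$ to that of any other policy. It is traced by a curve of policies with uniformly bounded initial velocity. The nominal throughput is affine along this curve, while the initial derivative of $T_k$ is nonpositive. Thus no policy improves the nominal throughput by more than $O(\eta^2)$. By Lemma 1, the profiles are $O(\eta^2)$-equilibria, and Steps 1–3 apply.

The left side of (16) is smooth in $w$, $\eta$ and the remaining policy entries, up to $\eta=0$. Its second derivative in $w$ therefore converges uniformly to $\Phi''>0$. So $T_k(\pi^w)$ is strictly convex in $w$ for small $\eta$. It cannot have a local maximum at $w_k$, because $w_k\to x^*\in(0,1)$. This proves (b). ∎

## Appendix F: Proof of Theorem 3

**Construction.** Take a loopless directed graph with in-degrees $d_v\le3$ and thresholds $t_v\in[0,9]$. Replace each vertex by a group of $m=\lceil\Gamma/\eta\rceil$ fading links. For each arc $y\to v$, set the gain from every link of group $y$ to every link of group $v$ to $\Gamma/(3m)$. Give the links of group $v$ the noise

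$$\sigma_v=1-\frac\Gamma{21}(2d_v+t_v).$$

The network is $(\eta,\Gamma)$-coupled. All links of group $v$ have the same mean level $\nu_v$, and $|\nu_v-1|\le\Gamma$. Write $x_v$ and $\omega_v$ for group averages. By (2),

$$\nu_v-1=\frac\Gamma{21}\Big(\sum_{y\to v}x_y-t_v\Big)+O\Big(\Gamma\sum_{y\to v}\omega_y\Big).\tag{17}$$

Let $\hat x_v$ be the average activity that the same policies would have at constant level $1$. It is computable in polynomial time from four-state chains. By Lemma 1 and the contraction argument for its part (c), $\hat x_v=x_v+O(\Gamma)$.

**Part (a).** In a $c\Gamma$-equilibrium with $c\le1$, (3) gives $\omega_v=O(\Gamma)$. Average (3) over each group and use (17) and (2). For $x'\in\{0,1\}$, this gives

$$\Big(\sum_{y\to v}\hat x_y-t_v\Big)(\hat x_v-x')\le C(c+\Gamma),\qquad \operatorname{dist}(\hat x_v,[0,1])\le C\Gamma.$$

Assign to $v$ the value $0$ if $\hat x_v\le0.01$, the value $1$ if $\hat x_v\ge0.99$, and $\bot$ otherwise. For small enough $c$ and $\Gamma_0$:

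- every $\hat x_v$ lies in $[-0.01,1.01]$;
- a vertex whose input sum is at least $t_v+0.1$ has value $0$;
- a vertex whose input sum is at most $t_v-0.1$ has value $1$.

A vertex with two inputs and threshold $1/2$ therefore satisfies a NOR gate. With one input and threshold $1/2$, it negates a Boolean input.

For a PURIFY gate, feed the input to two auxiliary vertices with thresholds $1/3$ and $2/3$, and negate each of them. A Boolean input is copied to both outputs. Any real input is at distance at least $1/6$ from one of the thresholds, so at least one output is Boolean.

Every $c\Gamma$-equilibrium thus yields a solution of the Pure-Circuit instance. Such an equilibrium exists by Theorem 1, once $\Gamma_0$ is small enough that $C\eta\le c/2$.

**Part (b).** Take a graph with $n$ vertices, maximum degree $3$ and no isolated vertex. Replace each edge by two opposite arcs and set $t_v=3d_v$. With $s_v=2x_v-1$,

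$$\sum_v\Big(\sum_{y\to v}x_y-t_v\Big)(2+x_v)=\frac14\sum_v\sum_{y\to v}(s_y-5)(s_v+5)=\frac12\sum_{\text{edges }yv}(s_ys_v-25).$$

Let $\hat s_v$ be $2\hat x_v-1$ truncated to $[-1,1]$. By (2), $\hat s_v=s_v+O(\omega_v+\Gamma)$. Equations (1) and (17) give

$$\frac1K\sum_kJ_k=J_0+(1+O(\Gamma))\bar\omega+\frac{c_1\Gamma}n\sum_{\text{edges }yv}\hat s_y\hat s_v+O(\Gamma^2).$$

Here $J_0$ does not depend on the profile, $\bar\omega\ge0$ is the average waste, and $c_1>0$ is an absolute constant.

Making each group patient or greedy realizes any sign vector up to $O(\Gamma)$, with $\bar\omega=0$. So, for a profile within $c\Gamma$ of the optimum, the edge sum exceeds its minimum over sign vectors by at most $C(c+\Gamma)n$.

The edge sum is multilinear. We can therefore round $\hat s$ to a sign vector, one coordinate at a time, without increasing it. The resulting cut is within $C(c+\Gamma)n$ of the maximum, which is at least $n/4$. For small $c$ and $\Gamma_0$, this is a $(1-\delta_0)$-approximation of Max-Cut. ∎
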